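# Overparameterized Inverse Reinforcement Learning without Early Stopping: Reward Divergence and Policy Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood inverse reinforcement learning trains a reward network on a fixed set of $N$ demonstrations. We ask what happens if training is never stopped, for the two-layer ReLU reward of Zhang et al. (2025). Under stochastic dynamics the training objective typically has no maximizer, and we show that a wide reward network diverges linearly in training time. On finite state spaces this divergence does not harm imitation. The policy reaches a likelihood gap of $O(1/N)$, plus a stepsize term, and keeps it at every later iteration, with a constant independent of the width. This holds without projection, weight decay or early stopping, although the weights leave every bounded set. On continuous state spaces the conclusion fails: we give an example in which, once the width exceeds a constant multiple of $N$, the gap grows linearly in time with constant probability.

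## 1 Introduction

Inverse reinforcement learning (IRL) looks for a reward under which an observed expert behaves optimally. In the maximum entropy model (Ziebart et al., 2010), every reward has a unique soft-optimal policy. Maximum likelihood IRL (ML-IRL; Zeng et al., 2022) fits this policy to the demonstrations. Each iteration improves the policy once, then raises the reward along a demonstration and lowers it along a rollout.

Zhang et al. (2025) study this method when the reward is a two-layer ReLU network of width $m$. They bound averages over $K$ iterations, up to errors that vanish as $m\to\infty$, and argue that the reward approaches a global maximizer of the empirical objective. We take the other limit: the network and the demonstrations are fixed, and training goes on forever.

In this limit it matters that the reward update ascends a surrogate. The surrogate equals the log-likelihood only if the demonstrations satisfy the flow equations of the environment exactly, and a sample from stochastic dynamics misses them by about $N^{-1/2}$. It can then be raised without bound by adding potential shaping (Ng et al., 1999) to the reward.

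### 1.1 Challenges

The sampling error acts as a small force that never switches off. Shaping does not change the policy, but a network that follows it may rearrange its neurons until its tangent kernel degenerates. Linearization at initialization does not apply. The surrogate is no substitute, because it can grow while the policy deteriorates. We ask:

*(i) Does the learned reward converge?*

*(ii) If not, is the policy eventually ruined, so that early stopping is necessary?*

*(iii) Does the answer depend on the width or on the state space?*

### 1.2 Contributions

- On finite state spaces, single-loop ML-IRL reaches a likelihood gap of $O(1/N)$, plus a stepsize term, and stays there forever (Theorem 1). The bound applies to individual iterates and has no error floor depending on the width. It rests on a stability property of ReLU rewards under persistent perturbations, valid for all widths and all weights (Proposition 1).
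- Whenever the data violate the flow equations, the reward of a wide enough network diverges linearly (Theorem 2). The divergent part is potential shaping, and it destroys transfer to other dynamics (Corollary 1).
- Finiteness of the state space cannot be dropped. With continuous states, width of order $N$ can make the likelihood gap itself diverge (Theorem 3).

## 2 Related Work

### 2.1 Guarantees for ML-IRL

Zeng et al. (2022) prove approximate stationarity for a single-loop method. Renard et al. (2024) prove global guarantees for linear rewards in a bounded set. Zhang et al. (2025) give averaged bounds of order $K^{-1/8}+m^{-1/4}$ for neural rewards.

The closest statistical result is due to Schlaginhaufen and Kamgarpour (2026). They identify the difference between the surrogate and the empirical likelihood under stochastic dynamics. They also prove the rate $O(1/N)$ for the exact optimizer over a bounded linear class, with explicit constants and on general state spaces. On finite spaces, we obtain this rate for the iterates of an unconstrained neural method whose objective need not have an optimizer.

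### 2.2 Neural Network Analysis

The $1/m$ normalization of Zhang et al. is the mean-field scaling. General optimality results for this scaling assume that the dynamics converge in some sense (Chizat and Bach, 2018; Wojtowytsch, 2020; Petit et al., 2026). Chen et al. (2022) prove convergence for shallow networks with linearly independent inputs. Glasgow and Bruna (2026) control finite width uniformly in time, assuming that the mean-field loss decays. Our concern is the behavior of the policy when the objective diverges. For the initial phase of training we adapt the escape argument of Chizat and Bach. Comparing subgradient steps with motion along strata, as we do at the ReLU kinks, is an idea also used by Chzhen and Schechtman (2026).

### 2.3 Bounded Orbits of Projection Methods

Our stability proof builds on a classical principle: corrections along finitely many directions stay bounded even when the constraints are inconsistent (Block and Levin, 1970; Meshulam, 1996). Bauschke and Tung (2025) and Reem and Censor (2026) give recent extensions, and Craciun (2015) and Harks (2026) study related invariant sets. Perturbed projections are applied to networks near initialization in arXiv:2612.41547. Lemma 2 is a version of this principle. The new step is to reduce stochastic training of a ReLU reward, at any distance from initialization, to finitely many directions that do not depend on the width.

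## 3 Preliminaries

An MDP has states $\mathcal S$, actions $\mathcal A$ with $|\mathcal A|\ge2$, transition kernel $P$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. Except in Theorem 3, both spaces are finite and rewards are vectors in $\mathbb R^n$, where $n=|\mathcal S||\mathcal A|$. We write $|\cdot|$ for the Euclidean norm and $\Pi_E$ for the orthogonal projection onto a subspace $E$.

### 3.1 Entropy-Regularized Reinforcement Learning

For a trajectory $\tau$, let $\mu^\tau=(1-\gamma)\sum_{t\ge0}\gamma^t\delta_{(s_t,a_t)}$. The occupancy measure $\mu^\pi$ is the mean of $\mu^\tau$ under the policy $\pi$. Occupancy measures form a polytope $\mathcal M$. It consists of the nonnegative vectors satisfying the flow equations (Puterman, 1994)

$$\langle\mu,\Phi-\gamma P\Phi\rangle=(1-\gamma)\mathbb E_{p_0}\Phi\qquad\text{for all }\Phi:\mathcal S\to\mathbb R.$$

The rewards $\Phi(s)-\gamma(P\Phi)(s,a)$ form the *shaping space* $\mathcal U$.

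The soft Bellman operator

$$(\mathcal T_rQ)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\log\sum_{a'}e^{Q(s',a')}$$

is a $\gamma$-contraction in the supremum norm, with fixed point $Q_r$. Put $V_r(s)=\log\sum_ae^{Q_r(s,a)}$, $\pi_r=e^{Q_r-V_r}$, $\mu_r=\mu^{\pi_r}$ and $J(r)=(1-\gamma)\mathbb E_{p_0}V_r$. Then

$$r=\log\pi_r+(V_r-\gamma PV_r).\tag{1}$$

Every policy $\pi$ with full support equals $\pi_r$ for $r=\log\pi$.

### 3.2 Problem Formulation

The expert $\pi^E$ is soft-optimal for some reward. Write $r^*=\log\pi^E$ and $\mu^E=\mu^{\pi^E}$. The dataset $\mathcal D$ contains $N$ independent expert trajectories, and $\hat\mu$ is the average of their measures $\mu^\tau$. For a probability vector $\nu$, define $L_\nu(r)=\langle\nu,r\rangle-J(r)$. By (1) and the flow equations,

$$L_\mu(r)=\langle\mu,\log\pi_r\rangle\le0\qquad\text{for }\mu\in\mathcal M.\tag{2}$$

ML-IRL ascends $L_{\hat\mu}$. We measure performance by the population likelihood gap

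$$\operatorname{Gap}(\pi)=\langle\mu^E,\log\pi^E-\log\pi\rangle.$$

Up to normalization, this is the optimality gap of Zhang et al.

Let $\Delta=\|\hat\mu-\mu^E\|_1$. Hoeffding's inequality gives $\Delta^2=O(\log(1/\delta)/N)$ with probability $1-\delta$, for $\delta\le1/2$.

If $p_0$ or some $P(\cdot|s,a)$ is not a point mass, then $\hat\mu\notin\mathcal M$ with probability $1-O(N^{-1/2})$ under Assumption 1 below. Indeed, for injective $\Phi$, one trajectory misses the flow equation by

$$(1-\gamma)\Big[\Phi(s_0)-\mathbb E_{p_0}\Phi+\sum_{t\ge0}\gamma^{t+1}\big(\Phi(s_{t+1})-(P\Phi)(s_t,a_t)\big)\Big].$$

This is a bounded sum of martingale differences with positive variance, so the Berry–Esseen theorem applies to its sample mean.

## 4 The Algorithm

### 4.1 Neural Network Parameterization

The state-action pairs are encoded by unit vectors $x_1,\dots,x_n\in\mathbb R^d$, the rows of a matrix $X$. With $\sigma$ the ReLU, the reward is

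$$r(\theta)=\frac1m\sum_{j=1}^mb^j\sigma(X\theta^j).$$

The signs $b^j$ are uniform and stay fixed, and $\theta_0^j\sim N(0,I_d/d)$, all independently. This is the network and initialization of Zhang et al. Let $D(w)$ be the diagonal matrix with entries $\mathbb 1\{\langle x_i,w\rangle>0\}$, and write $r_k=r(\theta_k)$.

### 4.2 Single-Loop ML-IRL

**Algorithm 1.** Choose $Q_0$ with $\|Q_0-Q_{r_0}\|_\infty\le\alpha_0$. For $k=0,1,\dots$:

1. Set $Q_{k+1}=\mathcal T_{r_k}Q_k$ and $\pi_{k+1}(\cdot|s)\propto\exp Q_{k+1}(s,\cdot)$.
2. Draw $\tau_k^E$ uniformly from $\mathcal D$, and draw a rollout $\tau_k^A$ of $\pi_{k+1}$.
3. Set $\theta_{k+1}^j=\theta_k^j+\alpha_kb^jX^\top D(\theta_k^j)\big(\mu^{\tau_k^E}-\mu^{\tau_k^A}\big)$ for every $j$.

Step 3 is the reward update of Zhang et al. with stepsize $m(1-\gamma)\alpha_k$. In step 1 we use one exact Bellman backup in place of their neural critic. Their critic is confined to a fixed ball, so it could not track $Q_{r_k}$ for a diverging reward. The *training time* is $t_k=\sum_{i<k}\alpha_i$.

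## 5 Theoretical Analysis

### 5.1 Definition

One notion covers sampling error, gradient noise, critic error and discretization.

**Definition 1.** Lipschitz curves $w^1(t),\dots,w^m(t)$ form an *$\varepsilon$-flow with target $\nu$* if, for every $j$ and almost every $t$,

$$\big|\dot w^j-b^jX^\top D_j(t)\big(\nu-\mu_{r(w)}\big)\big|\le\varepsilon.$$

Here $D_j(t)$ is diagonal with entries in $[0,1]$, and it agrees with $D(w^j)$ at every $i$ with $|\langle x_i,w^j\rangle|>\varepsilon$.

Gradient flow is the case $\varepsilon=0$. Every neuron has speed at most $2+\varepsilon$. An $\varepsilon$-flow with target $\hat\mu$ is an $(\varepsilon+\Delta)$-flow with target $\mu^E$.

### 5.2 Assumptions

**Assumption 1 (Reachability).** Every state is reachable from $p_0$.

It follows that all entries of $\mu^E$ are positive.

**Assumption 2 (Distinct inputs).** $x_i\ne\pm x_l$ for $i\ne l$.

We do not require linear independence, so $n$ may be much larger than $d$.

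**Assumption 3 (Stepsizes).** $0<\alpha_0\le1/2$ and $0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le1$.

This allows constant steps, as well as $\alpha_k=(k+k_0)^{-\beta}$ with $0<\beta\le1$. For a horizon $K\le\infty$ and a confidence level $\delta\in(0,1/2]$, put

$$\iota_k=\log\frac{m(k+2)}\delta,\qquad\bar\alpha=\sup_{k\le K}\alpha_k\iota_k.$$

For the decreasing steps, $\bar\alpha\to0$ as $k_0\to\infty$, even when $K=\infty$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the MDP, the expert and the inputs.

### 5.3 Theorems

**Theorem 1 (The policy stays accurate).** *Let Assumptions 1–3 hold and fix the dataset. Suppose that $m\ge C\log(1/\delta)$ and $\Delta^2+\bar\alpha\le c$. Then, with probability at least $1-\delta$, simultaneously for all $1\le k\le K$,*

$$\operatorname{Gap}(\pi_{k+1})\le C(\Delta^2+\bar\alpha)+C\min\Big\{e^{-ct_k/m},\Big(\frac{\log(m/\delta)}{t_k}\Big)^c\Big\}.$$

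*If $K=\infty$ and $\alpha_k\log k\to0$, then on the same event $\limsup_k\operatorname{Gap}(\pi_k)\le C\Delta^2$.*

The long-run gap is therefore $O(1/N)$, and the required width depends on neither $N$ nor $K$. For large finite $K$, a constant step of order $m\log K/K$ gives a last-iterate gap of $\tilde O(1/N+m/K)$.

The term $\Delta^2$ cannot be improved. With a single state, $\hat\mu$ is itself a policy. Applying the theorem with $\hat\mu$ as the expert gives $\pi_k\to\hat\mu$, and $\operatorname{Gap}(\hat\mu)\ge\Delta^2/2$ by Pinsker's inequality.

The main ingredient is deterministic.

**Proposition 1 (Stability at every width).** *Let Assumption 1 hold. Consider an $\varepsilon$-flow with target $\mu^E$, with any width, signs and initial weights. Put $g(t)=\operatorname{Gap}(\pi_{r(w(t))})$ and $R_0=1+\max_j|w^j(0)|$. If $\varepsilon\le c$ and $g(0)\le c$, then at all times*

$$g(t)\le C\varepsilon^2+C\min\{g(0)e^{-ct/m},(R_0/t)^c\}.$$

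**Remark.** No such bound holds uniformly over reward parameterizations. Suppose that $\hat\mu\notin\mathcal M$. Choose $u\in\mathcal U$ with $\langle\hat\mu-\mu^E,u\rangle=1$, and choose $v\notin\mathcal U$ with $\|v\|_\infty\le1/4$. For the model $r^*+\theta(u+v)$, gradient flow on $L_{\hat\mu}$ has $\dot\theta\ge1/2$. It starts at the expert, yet its gap tends to infinity, however small $\Delta$ is. A network adapts its features to the data and might be expected to find such a direction. Proposition 1 shows that a two-layer ReLU reward on finitely many inputs never does.

**Proof sketch.** We move each neuron by $O(\varepsilon)$ so that it lies exactly on nearby kinks. The modified reward moves only along vectors from a finite set determined by $X$. We then construct a polyhedral norm on rewards modulo shaping that no such move increases, unless the norm is already $O(\varepsilon)$. This holds neuron by neuron, so the width does not enter. The proofs are in Supplement C.

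**Theorem 2 (The reward diverges).** *Let Assumptions 1–3 hold, take $K=\infty$, and fix a dataset with $\hat\mu\notin\mathcal M$. There are $c',C'>0$, which may also depend on $\hat\mu$, with the following property. If $m\ge C'\log(1/\delta)$ and $\bar\alpha\le c'/m$, then with probability at least $1-\delta$, for all $k$,*

$$\max r_k-\min r_k\ \ge\ L_{\hat\mu}(r_k)\ \ge\ \frac{c't_k}m-C'.$$

Thus, even with an accurate critic, the reward does not approach a maximizer. Zhang et al. identify $L_{\hat\mu}$ with the empirical log-likelihood, but that identity is (2), which requires $\hat\mu\in\mathcal M$.

For a typical large dataset from a stochastic environment, both theorems apply once the network is wide enough and the steps are small enough.

**Corollary 1 (Transfer fails).** *Suppose that the conclusions of Theorems 1 and 2 hold with $K=\infty$. Then $\operatorname{dist}(r_k,\mathcal U)$ is bounded. Let $P'$ be a kernel that satisfies Assumption 1 and whose shaping space $\mathcal U'$ meets $\mathcal U$ only in the constants. Under $P'$, the likelihood gap of the soft-optimal policy for $r_k$, relative to any fixed policy with full support, grows linearly in $t_k$.*

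The condition on $P'$ is the one under which two environments identify a reward up to a constant (Cao et al., 2021; Rolland et al., 2022).

Finally, we turn to continuous states. The proof of Theorem 1 also covers exact gradient flow, so the next result shows that the obstruction comes from the state space.

**Theorem 3 (Continuous states).** *For every $\gamma\in(0,1)$ there are an MDP with $\mathcal S\subset\mathbb R$ and two actions, a one-to-one encoding into the unit circle, and constants $c,C>0$ with the following property. Let the true reward be zero, and let $N\ge1$ and $m\ge CN$. With probability at least $c$ over the data and the initialization, every gradient flow on $L_{\hat\mu}$ satisfies*

$$\liminf_{t\to\infty}\frac{\operatorname{Gap}(\pi_{r(w(t))})}t>0.$$

## 6 Conclusions

When ML-IRL is run indefinitely, an overparameterized reward keeps fitting the sampling error in the transitions. On finite state spaces, the network absorbs this error as shaping and the policy keeps its $O(1/N)$ accuracy. Early stopping is then unnecessary for imitation, although the raw reward becomes unfit for transfer. On continuous state spaces, imitation can fail too.

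Our constants depend on the instance, and the width threshold comes from a compactness argument that gives no explicit value. The policy step also uses known dynamics. Explicit thresholds and sampled neural critics are left open.

# Supplement

## A Auxiliary Lemmas

An $\varepsilon$-flow is also an $\varepsilon'$-flow for every $\varepsilon'>\varepsilon$, so we may take $\varepsilon>0$.

**Lemma 1 (Soft-optimal policies).**

(a) *The maps $r\mapsto\log\pi_r$ and $r\mapsto\mu_r$ are smooth, globally Lipschitz and invariant under adding elements of $\mathcal U$. Moreover, $\nabla J(r)=\mu_r$.*

(b) *The matrix $H=\nabla^2J(r^*)$ is positive semidefinite with kernel $\mathcal U$. The quantities $\operatorname{Gap}(\pi_r)$, $|\log\pi_r-r^*|^2$ and $|H^{1/2}(r-r^*)|^2$ agree up to constant factors whenever one of them is small enough.*

(c) *For $\mu\in\mathcal M$, put $G_\mu(r)=\sup L_\mu-L_\mu(r)$. Along any sequence of rewards, $G_\mu(r)\to0$ if and only if $\mu_r\to\mu$.*

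The next lemma is used twice, once in weight space and once in reward space.

**Lemma 2 (Aligned norm).** *Let $W$ be a finite set of nonzero vectors in a Euclidean space. There are a finite symmetric set $\Lambda$ and a constant $\kappa>0$ such that $\|z\|_\circ=\max_{u\in\Lambda}\langle u,z\rangle$ satisfies $|z|\le\|z\|_\circ\le2|z|$ and has the following property. Call $u$ active at $z$ if it attains the maximum. If $u$ is active at $z$, $w\in W$ and $\langle u,w\rangle\ne0$, then*

$$\operatorname{sign}(\langle u,w\rangle)\,\langle z,w\rangle\ge\kappa|z|.$$

**Lemma 3 (Shadow network).** *There is a finite set $\mathcal B$ of $n\times d$ matrices, depending only on $X$, with the following property. For every $\varepsilon$-flow with target $\nu$, there are Lipschitz curves $\tilde w^j$ with $|\tilde w^j-w^j|\le C\varepsilon$ and measurable $A_j(t)\in\mathcal B$ such that $f_j=b^j\sigma(X\tilde w^j)$ and $\tilde r=\frac1m\sum_jf_j$ satisfy, almost everywhere,*

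$$f_j=b^jA_j\tilde w^j,\tag{3}$$

$$\dot f_j=A_j\big(A_j^\top(\nu-\mu_{\tilde r})+\zeta_j\big),\qquad|\zeta_j|\le C\varepsilon.\tag{4}$$

In (4), the error enters through the same matrix as the restoring force. This is what prevents it from accumulating.

**Lemma 4 (The iterates follow a flow).** *Algorithm 1 satisfies $\|\log\pi_{k+1}-\log\pi_{r_k}\|_\infty\le C\alpha_k$. Given the data and the initialization, with probability at least $1-\delta/4$ there are piecewise linear curves with $w^j(0)=\theta_0^j$ such that, on every interval $[t_k,t_{k+1}]$, they form a $C\sqrt{\alpha_k\iota_k}$-flow with target $\hat\mu$ and satisfy $|w^j(t)-\theta_k^j|\le C\sqrt{\alpha_k\iota_k}$.*

## B Proofs of the Auxiliary Lemmas

### B.1 Proof of Lemma 1

(a) The derivative of $Q-\mathcal T_rQ$ in $Q$ is the identity minus $\gamma$ times a stochastic matrix. The implicit function theorem therefore shows that $Q_r$ is smooth. Contraction gives $\|Q_r-Q_{r'}\|_\infty\le\|r-r'\|_\infty/(1-\gamma)$, so $\log\pi_r$ is Lipschitz. So is $\mu_r$, by the standard inequality

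$$\|\mu^\pi-\mu^{\pi'}\|_1\le\frac1{1-\gamma}\sum_s\mu^\pi(s)\,\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1,\tag{5}$$

where $\mu^\pi(s)$ is the state marginal (see Achiam et al., 2017).

Adding $\Phi-\gamma P\Phi$ to $r$ adds $\Phi$ to $Q_r$ and leaves $\pi_r$ unchanged. By (2) and Gibbs' inequality, $L_{\mu_r}$ is maximized at $r$. Hence $\nabla J(r)=\mu_r$.

(b) By (2), $\operatorname{Gap}(\pi_r)=L_{\mu^E}(r^*)-L_{\mu^E}(r)$, whose Hessian at $r^*$ is $H$. Expanding the relative entropy to second order gives

$$v^\top Hv=\big\langle\mu^E,(\partial_v\log\pi_r)^2\big\rangle\quad\text{at }r=r^*.$$

This vanishes for $v\in\mathcal U$. Conversely, if it vanishes, then $\partial_v\log\pi_r=0$, and differentiating (1) shows that $v\in\mathcal U$.

By (1) and (a), $|\log\pi_r-r^*|$ is comparable to $\operatorname{dist}(r-r^*,\mathcal U)$, and hence to $|H^{1/2}(r-r^*)|$. Taylor's theorem compares their squares with the gap when they are small. A small gap makes them small, by Pinsker's inequality and $\mu^E>0$.

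(c) Write $\mu=\mu^\pi$. By (2),

$$G_\mu(r)=\sum_s\mu(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi_r(\cdot|s)\big).$$

If $\mu_r\to\mu$, then $\pi_r(\cdot|s)\to\pi(\cdot|s)$ wherever $\mu(s)>0$, so $G_\mu(r)\to0$. The converse follows from Pinsker's inequality and (5). ∎

### B.2 Proof of Lemma 2

We may normalize $z$ and the elements of $W$ to unit length. Let $p$ be the dimension. A *flat* is a subspace $I^\perp$ with $I\subseteq W$. Let $\beta\in(0,1]$ be a lower bound for the nonzero values of $|\Pi_Fw|$, over all flats $F$ and all $w\in W$. Set

$$s_k=\tfrac12(\beta/12)^{p-k},\qquad\lambda_k=(1-s_k^2)^{-1/2}\le2\qquad(0\le k\le p).$$

For each nonzero flat $F$, of codimension $k$, choose a finite symmetric $s_0$-net $N_F$ of its unit sphere. Let $\Lambda$ be the union of the sets $\lambda_kN_F$.

Two unit vectors at distance at most $s\le1$ have inner product at least $\sqrt{1-s^2}$. The net of the whole space therefore gives $\|z\|_\circ\ge1$, and clearly $\|z\|_\circ\le2$.

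Let $u=\lambda_kv$ be active, with $v\in N_F$. Then $\langle v,z\rangle\ge1/\lambda_k$, so $|v-z|\le2s_k$.

Suppose that $0<|\langle v,w\rangle|<3s_k$. The flat $F'=F\cap w^\perp$ has codimension $k+1$, and

$$\operatorname{dist}(z,F')\le|z-v|+\frac{|\langle v,w\rangle|}{|\Pi_Fw|}\le\frac{5s_k}\beta<1.$$

So $F'\ne\{0\}$. The normalized projection of $z$ onto $F'$ is within $10s_k/\beta$ of $z$, and thus some $v'\in N_{F'}$ is within $11s_k/\beta$ of $z$. It follows that

$$\lambda_{k+1}\langle v',z\rangle\ge\Big(\frac{1-121s_k^2/\beta^2}{1-144s_k^2/\beta^2}\Big)^{1/2}>\lambda_k\ge\|z\|_\circ,$$

a contradiction.

Hence $\langle v,w\rangle\ne0$ implies $|\langle v,w\rangle|\ge3s_k$. In that case $\operatorname{sign}(\langle v,w\rangle)\langle z,w\rangle\ge3s_k-2s_k\ge s_0$. ∎

### B.3 Proof of Lemma 3

Apply Lemma 2 to $W=\{x_1,\dots,x_n\}$, and put $h=2\varepsilon/\kappa$. Drop the index $j$. Let $z(t)$ be the Euclidean projection of $w(t)$ onto the polytope $\{\|\cdot\|_\circ\le h\}$, and set $\tilde w=w-z$. Both curves are Lipschitz, and $|z|\le h$.

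If $\tilde w\ne0$, then $\|z\|_\circ=h$ and $\tilde w$ is a nonnegative combination of the vectors active at $z$. If $\langle x_i,\tilde w\rangle>0$, one of these vectors has positive inner product with $x_i$. Lemma 2 then gives $\langle x_i,z\rangle\ge\kappa h/2=\varepsilon$, so $\langle x_i,w\rangle>\varepsilon$. The negative case is symmetric. Therefore

$$D_j(t)\text{ agrees with }D(\tilde w)\text{ at every }i\text{ with }\langle x_i,\tilde w\rangle\ne0.\tag{6}$$

Partition the times into finitely many Borel classes, according to the sign vector of $X\tilde w$ and the set $I=\{u\in\Lambda:\langle u,z\rangle=h\}$. On each class define

$$E=\operatorname{span}(I)\cap\{x_i:\langle x_i,\tilde w\rangle=0\}^\perp,\qquad A=D(\tilde w)X\Pi_E.$$

The possible matrices $A$ form a finite set $\mathcal B$ that does not depend on $h$. Since $\tilde w\in E$, equation (3) holds.

A Lipschitz function that is constant on a set has derivative zero almost everywhere on that set. On each class, both $\Pi_Ez$ and $f-bA\tilde w$ are constant. Hence, almost everywhere on the class,

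$$\dot f=bA(\dot w-\dot z)=bA\Pi_E\dot w.$$

We have $\Pi_Ex_i=0$ whenever $\langle x_i,\tilde w\rangle=0$, so (6) gives $\Pi_EX^\top D_j(t)=A^\top$. Substituting Definition 1 yields (4), because $\|\mu_{r(w)}-\mu_{\tilde r}\|_1\le C\varepsilon$. ∎

### B.4 Proof of Lemma 4

Step $k$ moves each neuron by at most $2\alpha_k$, so $\|r_{k+1}-r_k\|_\infty\le2\alpha_k$. The errors $E_k=\|Q_{k+1}-Q_{r_k}\|_\infty$ therefore satisfy

$$E_0\le\alpha_0,\qquad E_k\le\gamma\Big(E_{k-1}+\frac{2\alpha_{k-1}}{1-\gamma}\Big).$$

Assumption 3 gives $\alpha_i\le(1+k-i)\alpha_k$ for $i\le k$. Thus $E_k\le C\sum_{i\le k}\gamma^{k-i}\alpha_i\le C\alpha_k$, which proves the first claim.

The vectors

$$\xi_k^j=b^jX^\top D(\theta_k^j)\big(\mu^{\tau_k^E}-\hat\mu-\mu^{\tau_k^A}+\mu^{\pi_{k+1}}\big)$$

are martingale differences of norm at most 4. Put $Y_0^j=0$ and $Y_{k+1}^j=(1-\alpha_k)Y_k^j+\alpha_k\xi_k^j$. Then

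$$Y_{k+1}^j=\sum_{i\le k}\omega_i\xi_i^j,\qquad\omega_i=\alpha_i\prod_{l=i+1}^k(1-\alpha_l).$$

The weights sum to at most 1. Each is at most $\alpha_k$, since $\alpha_{l-1}(1-\alpha_l)\le\alpha_l$. Hence $\sum_i\omega_i^2\le\alpha_k$.

Apply Azuma's inequality to each coordinate and take a union bound over $j$ and $k$. Since $\alpha_{k-1}\le2\alpha_k$, we obtain, with probability at least $1-\delta/4$,

$$|Y_k^j|+|Y_{k+1}^j|\le C\sqrt{\alpha_k\iota_k}\qquad\text{for all }j,k.$$

Set $w^j(t_k)=\theta_k^j-Y_k^j$ and interpolate linearly. On $[t_k,t_{k+1}]$ we have $|w^j-\theta_k^j|\le C\sqrt{\alpha_k\iota_k}$ and

$$\dot w^j=b^jX^\top D(\theta_k^j)\big(\hat\mu-\mu^{\pi_{k+1}}\big)+Y_k^j.$$

By the first claim, (5) and Lemma 1(a), $\mu^{\pi_{k+1}}$ is within $C\sqrt{\alpha_k\iota_k}$ of $\mu_{r(w(t))}$. So Definition 1 holds with $D_j(t)=D(\theta_k^j)$. ∎

## C Stability of the Policy

### C.1 Proof of Proposition 1

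Take the shadow network of Lemma 3 and put $z=H^{1/2}(\tilde r-r^*)\in\mathcal U^\perp$. By Lemma 1, $\mu_{\tilde r}-\mu^E=H^{1/2}z+O(|z|^2)$ for $|z|\le1$. Equation (4) becomes

$$\dot z=\frac1m\sum_j\ \sum_{v\text{ column of }H^{1/2}A_j}v\,\big(-\langle v,z\rangle+O(|z|^2+\varepsilon)\big).\tag{7}$$

Apply Lemma 2 in $\mathcal U^\perp$ to the nonzero columns of all the matrices $H^{1/2}A$ with $A\in\mathcal B$. Let $\varphi=\|z\|_\circ$. Choose $c_1\in(0,1]$ and $C_1\ge1$ so that:

- the error terms in (7) are at most $\kappa|z|/2$ whenever $C_1\varepsilon\le\varphi\le c_1$;
- every nonzero value of $|\langle u,H^{1/2}r^*\rangle|$, for $u\in\Lambda$, is at least $2c_1$.

For small enough $c$, the hypotheses give $\max\{\varphi(0),C_1\varepsilon\}<c_1$.

Consider a time at which $C_1\varepsilon\le\varphi\le c_1$. Let $u$ be active at $z$, and let $q$ be the fraction of neurons with $A_j^\top H^{1/2}u\ne0$. At almost every such time $\dot\varphi=\langle u,\dot z\rangle$, since $\varphi-\langle u,z\rangle$ is nonnegative and vanishes there. Lemma 2 applies to each term of (7) and gives

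$$\dot\varphi\le-\frac{\kappa|z|}{2m}\sum_j\sum_v|\langle u,v\rangle|\le-cq\varphi.\tag{8}$$

The last step uses that $|\langle u,v\rangle|$ takes only finitely many values.

We next bound $q$ from below. We have $\langle u,H^{1/2}\tilde r\rangle=\varphi+\langle u,H^{1/2}r^*\rangle$, and the last term is either zero or at least $2c_1$ in absolute value. Together with (3), this gives

$$0<\varphi\le|\langle u,H^{1/2}\tilde r\rangle|\le Cq\max_j|\tilde w^j|.\tag{9}$$

In particular $q\ge1/m$. By (8), $\varphi$ decreases for as long as it exceeds $C_1\varepsilon$, and it never leaves $[0,C_1\varepsilon]$ once there. Before that time, $\varphi(t)\le\varphi(0)e^{-ct/m}$.

Before that time we also have $|\dot w^j|\le C\varphi$. Hence $\max_j|\tilde w^j|\le CR(t)$, where $R(t)=R_0+\int_0^t\varphi$. Now (8) and (9) give $\dot\varphi/\varphi\le-c\dot R/R$. Integrating and using $R(t)\ge t\varphi(t)$,

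$$\varphi(t)\le\Big(\frac{R_0}{R(t)}\Big)^c\le\Big(\frac{R_0}{t\varphi(t)}\Big)^c,$$

so $\varphi(t)\le(R_0/t)^{c/(1+c)}$.

Finally, Lemma 1(b) and $|r(w)-\tilde r|\le C\varepsilon$ give $g(t)\le C(\varphi(t)^2+\varepsilon^2)$ and $\varphi(0)^2\le C(g(0)+\varepsilon^2)$. ∎

### C.2 The Initial Phase

The following statement is used with both targets, $\mu^E$ and $\hat\mu$.

**Proposition 2.** *Fix a probability vector $\nu$ and a number $\ell<\sup L_\nu$. There are $T,\varepsilon_0,C_0>0$, which also depend on $\nu$ and $\ell$, such that the following holds if $m\ge C_0\log(1/\delta)$. With probability at least $1-\delta/4$, we have $\|r_0\|_\infty\le1$, and every $\varepsilon_0$-flow on $[0,T]$ with target $\nu$ that starts at $\theta_0$ has $L_\nu(r(w(t)))>\ell$ at some time.*

*Proof.* Enumerate as $O_1,O_2,\dots$ the sets $\{b\}\times B$, where $b=\pm1$ and $B$ is an open ball with rational center and radius. Let $p_i>0$ be the probability of $O_i$ under the initial law of $(b^j,\theta_0^j)$.

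Call an initialization *$M$-spread* if $\|r_0\|_\infty\le1$ and each $O_i$ with $i\le M$ contains at least $p_im/2$ neurons. For fixed $M$, Chernoff bounds show that this fails with probability exponentially small in $m$. It therefore suffices to find an $M$ such that every $(1/M)$-flow on $[0,M]$ with an $M$-spread start, of any width, exceeds the level $\ell$.

Suppose that there is a counterexample for every $M$. Let $\tilde r_M$ be its shadow reward, and let $q_A^M(t)$ be the fraction of its neurons with $A_j(t)=A$. By (4),

$$\dot{\tilde r}_M=\sum_{A\in\mathcal B}q_A^MAA^\top(\nu-\mu_{\tilde r_M})+O(1/M).$$

By Arzelà–Ascoli and weak-* compactness, along a subsequence $\tilde r_M\to r$ locally uniformly and $q_A^M\to q_A\ge0$ weak-*. On $[0,\infty)$, the limit satisfies

$$\dot r=\sum_Aq_AAA^\top\rho,\qquad\rho=\nu-\mu_r,\qquad L(t):=L_\nu(r(t))\le\ell.$$

Since $\dot L=\sum_Aq_A|A^\top\rho|^2\ge0$, the function $L$ increases to some $L_\infty\le\ell$.

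*Step 1: the occupancy measure converges.* This step parallels convergence proofs for products of projections (Amemiya and Ando, 1965). Let $\mu\in\mathcal M$ be a cluster point of $\mu_{r(t)}$, and put $\bar\rho=\nu-\mu$. As $\mathcal B$ is finite, there is an $\eta>0$ such that $|\rho-\bar\rho|\le\eta$ implies

$$|A^\top(\rho-\bar\rho)|\le\tfrac14|A^\top\bar\rho|\qquad\text{for all }A\in\mathcal B\text{ with }A^\top\bar\rho\ne0.\tag{10}$$

In this neighborhood, $\langle A^\top\bar\rho,A^\top\rho\rangle\le2|A^\top\rho|^2$ for every $A\in\mathcal B$. Consequently

$$\frac d{dt}G_\mu(r)=\langle\bar\rho-\rho,\dot r\rangle\le\dot L.$$

Put $\Psi=G_\mu(r)+L_\infty-L\ge G_\mu(r)$. By Lemma 1(c), a small enough value of $\Psi$ forces $|\rho-\bar\rho|<\eta$, and then $\dot\Psi\le0$. The same lemma gives $\liminf\Psi=0$. Hence $\Psi\to0$ and $\rho\to\bar\rho$.

It follows that $\langle\bar\rho,r(t)\rangle=L(t)-L_\mu(r(t))$ converges to a finite limit. Also $\bar\rho\ne0$, since otherwise $L_\infty=\sup L_\nu>\ell$.

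*Step 2: some neurons escape.* The functions $\sigma(\langle x_i,\cdot\rangle)$ have their kinks on distinct hyperplanes, so they are linearly independent. The function $b\langle\bar\rho,\sigma(Xw)\rangle$ is therefore positive somewhere.

Fix a time $T_0$ after which $|\rho-\bar\rho|\le\eta/2$. By homogeneity, there is an $O_i$ such that this function is positive for the sign of $O_i$ and all $w$ within distance $3T_0+1$ of its ball.

Fix $T_1>T_0$ and take $M$ large in the subsequence. By (4) and (10), every neuron satisfies

$$\frac d{dt}\langle\bar\rho,f_j\rangle\ge\tfrac12|A_j^\top\bar\rho|^2\qquad\text{almost everywhere on }[T_0,T_1].$$

Neurons that started in $O_i$ have $\langle\bar\rho,f_j(T_0)\rangle>0$, because their speed is at most 3 and their shadows are within distance 1. These inner products then stay positive. By (3), such neurons have $A_j^\top\bar\rho\ne0$, so their inner products grow at a rate of at least some $c_0>0$ that depends only on $\bar\rho$ and $\mathcal B$.

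Averaging over the neurons and letting $M\to\infty$ gives

$$\langle\bar\rho,r(T_1)-r(T_0)\rangle\ge\tfrac12c_0p_i(T_1-T_0).$$

Since $T_1$ is arbitrary, this contradicts Step 1. ∎

### C.3 Proof of Theorem 1

On the event of Lemma 4, the curves $w^j$ form an $\varepsilon$-flow with target $\mu^E$ up to time $t_K$, where $\varepsilon=\Delta+C\sqrt{\bar\alpha}$. Apply Proposition 2 with $\nu=\mu^E$, and with $\ell$ so close to $\sup L_{\mu^E}$ that exceeding it gives the small gap required in Proposition 1. With probability at least $1-\delta/4$, we also have $\max_j|\theta_0^j|\le C\log(m/\delta)$. We work on the intersection of these three events.

If $t_k\le2T$, then $\|r_k\|_\infty\le1+4T$. The gap is then bounded by a constant, while the minimum in the theorem is bounded below by a positive constant. So the claim holds for large $C$.

If $t_k>2T$, start Proposition 1 at the time $t'\le T$ supplied by Proposition 2. Then $R_0\le C\log(m/\delta)$ and $t_k-t'\ge t_k/2$, which gives the claimed bound for $\pi_{r(w(t_k))}$. By Lemma 4, the logarithm of this policy is within $C\sqrt{\bar\alpha}$ of $\log\pi_{k+1}$. Lemma 1(b) transfers the bound to $\pi_{k+1}$.

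For the last assertion, restart Proposition 1 at $t_l$ with $l$ large. The gap there is small by the bound just proved, and the remaining flow has error $\Delta+C\sup_{k\ge l}\sqrt{\alpha_k\iota_k}$. Let $k\to\infty$ and then $l\to\infty$. ∎

## D Divergence of the Reward

### D.1 Proof of Theorem 2

By (2), $L_{\hat\mu}(r)\le\langle\hat\mu-\mu^E,r\rangle\le\max r-\min r$. This is the first inequality.

Since $\hat\mu\notin\mathcal M$, there is a $v$ with $\langle\hat\mu-\mu,v\rangle\ge1$ for all $\mu\in\mathcal M$. The derivative of $L_{\hat\mu}$ along $v$ is then at least 1 everywhere, so $\sup L_{\hat\mu}=\infty$.

Apply Lemma 4, and Proposition 2 with $\nu=\hat\mu$ and $\ell=1$. For small enough $\bar\alpha$, the shadow reward satisfies $L_{\hat\mu}(\tilde r(t'))>0$ at some time $t'\le T$.

For $\mathcal B'\subseteq\mathcal B$, put

$$\Gamma(\mathcal B')=\min_{\mu\in\mathcal M}\sum_{A\in\mathcal B'}|A^\top(\hat\mu-\mu)|^2.$$

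Suppose that $\Gamma(\{A_1(t),\dots,A_m(t)\})=0$, with minimizer $\mu$. Then (3) gives $\langle\hat\mu-\mu,\tilde r\rangle=0$, so $L_{\hat\mu}(\tilde r)=L_\mu(\tilde r)\le0$ by (2).

Let $\Gamma_0$ be the least positive value of $\Gamma$, and put $\rho=\hat\mu-\mu_{\tilde r}$. At almost every time with $L_{\hat\mu}(\tilde r)>0$, we thus have $\sum_j|A_j^\top\rho|^2\ge\Gamma_0$. At such times, (4) gives

$$\frac d{dt}L_{\hat\mu}(\tilde r)=\frac1m\sum_j\big\langle A_j^\top\rho,A_j^\top\rho+\zeta_j\big\rangle\ge\frac{\Gamma_0}{2m}-C\bar\alpha\ge\frac{\Gamma_0}{4m}.$$

So the objective stays positive after $t'$ and grows at least at this rate. It is Lipschitz, and $|r_k-\tilde r(t_k)|\le C\sqrt{\bar\alpha}$, which proves the claim for $t_k\ge T$. For $t_k<T$, use $\|r_k\|_\infty\le1+2T$ and enlarge $C'$. ∎

### D.2 Proof of Corollary 1

Every policy with full support satisfies

$$\operatorname{Gap}(\pi)\ge(\min\mu^E)\|\log\pi\|_\infty-\log|\mathcal A|.\tag{11}$$

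By Theorem 1 and Lemma 4, $\log\pi_{r_k}$ is therefore bounded. By (1), so is $\operatorname{dist}(r_k,\mathcal U)$.

The seminorm $\operatorname{dist}(r,\mathcal U)+\operatorname{dist}(r,\mathcal U')$ vanishes exactly on the constants, so it is equivalent to $\max r-\min r$. By Theorem 2, $\operatorname{dist}(r_k,\mathcal U')$ grows linearly in $t_k$. Now apply (1) and (11) under $P'$. ∎

## E Continuous States: Proof of Theorem 3

**The MDP.** Let $\mathcal S=\bigcup_{l\ge1}[4^{-l},2\cdot4^{-l})$ and $\mathcal A=\{0,1\}$. Let $p_0$ and every $P(\cdot|s,a)$ be uniform on $\mathcal S$, with density 3. Then $\pi_r(a|s)\propto e^{r(s,a)}$ and $J(r)=\mathbb E_s\log\sum_ae^{r(s,a)}$, and the expert is uniform.

The *angle* $y=2^as$ identifies $\mathcal S\times\mathcal A$ with $(0,1)$. Encode each pair by $x_y=(\cos y,\sin y)$. The angles in the dataset are independent, with density between $3/4$ and $3/2$. Every $\mu_r$ has density at most 3 in $y$.

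As in Definition 1, a gradient flow is a Lipschitz solution of

$$\dot w^j=b^j\int D_j(t,y)\,x_y\,d(\hat\mu-\mu_{r(w)})(y),$$

where $D_j(t,y)\in[0,1]$ equals $\mathbb 1\{\langle w^j,x_y\rangle>0\}$ whenever the inner product is nonzero. Solutions exist for all time, because this differential inclusion is bounded and upper semicontinuous with compact convex values.

For each $y$, we have $\frac d{dt}\sigma(\langle w^j,x_y\rangle)=D_j(t,y)\langle\dot w^j,x_y\rangle$ at almost every time. Fubini's theorem gives

$$\frac d{dt}L_{\hat\mu}(r(w))=\frac1m\sum_j|\dot w^j|^2.\tag{12}$$

**A favorable event.** Choose an integer $T$ with $\gamma^T\le1/1200$. Put $\eta=\min\{1/(6T),(1-\gamma)/20\}$ and $h=\eta/N$. Write a neuron as $w=R(\sin\phi,-\cos\phi)$, so that $\langle w,x_y\rangle=R\sin(\phi-y)$. Consider three independent events.

1. Among the $NT$ data pairs with time index below $T$, exactly one has angle at most $2h$. It has time index zero, and its angle $y_1$ exceeds $h$. This has probability at least $N\cdot\frac34h\,(1-3h)^{NT}\ge3\eta/8$.
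2. The remaining data pairs give $(0,2h]$ a $\hat\mu$-mass of at most $h/200$. Their expected contribution is at most $3h\gamma^T\le h/400$, so this has probability at least $1/2$.
3. Some neuron starts with $b=-1$ and $\phi\in[h/2,h]$. Each does so with probability $h/(8\pi)$, so this has probability at least $1/2$ when $m\ge8\pi N/\eta$.

All three occur with probability at least $3\eta/32$. Assume that they do.

**One neuron never stops.** The neuron in the third event satisfies

$$\dot R=\int D(t,y)\sin(\phi-y)\,d(\mu_r-\hat\mu),\qquad R\dot\phi=\int D(t,y)\cos(\phi-y)\,d(\mu_r-\hat\mu),$$

where $D=1$ for $y<\phi$ and $D=0$ for $y>\phi$. Whatever the policy,

$$\mu_r\big((0,h/4]\big)\ge p_0(s\le h/8)\ge\mu^E\big((0,h/8]\big)\ge3h/32.$$

The atom at $y_1$ has mass at least $(1-\gamma)/N\ge20h$, and $h\le1/20$. Hence

$$\begin{aligned}
R\dot\phi&\ge\tfrac{3h}{32}\cos(2h)-\tfrac h{200}>0&&\text{for }h/4\le\phi<y_1,\\
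R\dot\phi&\le9h-20h\cos(2h)<0&&\text{for }y_1<\phi\le3h,\\
\dot R&\ge\tfrac{3h}{32}\sin\tfrac h4-2h\cdot\tfrac h{200}\ge\tfrac{h^2}{200}&&\text{for }h/2\le\phi\le y_1.
\end{aligned}$$

In the last line, the atom at $y_1$ contributes nothing. So $\phi$ stays in $[h/2,y_1]$ forever, and the speed of this neuron is at least $h^2/200$. By (12), the objective grows at least linearly. Since $L_{\hat\mu}(r)\le2\|r\|_\infty$,

$$\liminf_{t\to\infty}\|r(w(t))\|_\infty/t>0.\tag{13}$$

**The growth cannot be shaping.** In this MDP,

$$\operatorname{Gap}(\pi_r)=\mathbb E_s\log\cosh\frac{r(s,1)-r(s,0)}2\ge\tfrac12\,\mathbb E_s|r(s,1)-r(s,0)|-\log2.$$

Suppose that $\operatorname{Gap}(\pi_{r(w(t))})/t\to0$ along a sequence of times tending to infinity. Neurons have speed at most 2, so along a subsequence every $w^j(t)/t$ converges. By homogeneity, $r(w(t))/t$ then converges uniformly to a ReLU network $\bar r$ of width $m$. By (13), $\bar r$ is not identically zero. By the last display and continuity, $\bar r(s,0)=\bar r(s,1)$ on $\mathcal S$.

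Apart from finitely many kinks, however, $\partial_s^2\bar r(s,a)=-4^a\bar r(s,a)$ in the interior of $\mathcal S$. The common value of $\bar r(s,0)$ and $\bar r(s,1)$ therefore equals four times itself, so $\bar r=0$. This contradiction proves the theorem. ∎
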